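\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{assum}{\bf Assumption}
\newtheorem{rem}{\bf Remark}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}

\begin{document}

\title{Distributed Median Solvers at Finite Gain:\\ Attack Confinement and a Sharp Threshold\\ for Scalar Plants on Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sensor attacks the distributed median observer of Lee, Kim, and Shim tolerates when its gains are too small to synchronize the network.
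For a scalar plant with nonnegative growth rate, exact initial estimates, and any connected undirected graph, we give a necessary and sufficient condition and the exact worst-case error of every agent.
If the state is constant, this error is proportional to a sandpile odometer, and a minority of $q$ attacked sensors misleads fewer than $q$ honest sensing agents at any gain.
For every linear plant that meets the observer's common basis assumption, on a sufficiently large connected network of $N$ agents, a coupling gain of order $q^2$ withstands any $q$ attacks.
One of order $\ln^2N$ withstands, with high probability, attacks on a random fraction below one half.
Here the correction gain must dominate the initial error, and the constants depend on the plant, the fraction, and the sensor coverage, but not on the algebraic connectivity.
On tori of dimension $d\le3$ the orders are $q^{2/d}$ and $(\ln N)^{2/d}$, and they are necessary for every exponentially unstable plant when each agent measures the full state through an invertible observer gain.
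For an unstable scalar plant on a torus with a sensor at every node, we show that the threshold is sharp and find its constant.
\end{abstract}

\begin{IEEEkeywords}
resilient state estimation, distributed median solver, scalability, divisible sandpile, sharp threshold
\end{IEEEkeywords}

\section{Introduction}

A sensor network is made large partly so that its honest sensors can outvote the compromised ones.
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax,\qquad y_i=C_ix+a_i,\qquad i\in\NN:=\{1,\dots,N\},
\end{equation}
where $x\in\R^n$, $y_i$ is the measurement of agent $i$, and $a_i$ is an attack.
A known input would cancel from all error equations and is left out.
The signal $a_i$ is arbitrary for $i$ in an unknown set $\BB\subset\NN$, and is zero for the other agents, which we call honest.
We keep two structural assumptions of Lee, Kim, and Shim \cite{LKS}.

\begin{assum}\label{as:graph}
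The agents communicate over a connected undirected graph with unit weights, and $N\ge2$. \QEDB
\end{assum}

\begin{assum}\label{as:basis}
The plant is observable from all outputs together, and the coordinates are such that the unobservable subspace of every $(C_i,A)$ is spanned by coordinate vectors. \QEDB
\end{assum}

Put $s_i^l=1$ if the component $x^l$ is observable from $y_i$, and $s_i^l=0$ otherwise.
When $s_i^l=1$, a local Luenberger observer gives agent $i$ an estimate $z_i^l$, whose error $\tz_i^l:=z_i^l-x^l$ tends to zero if $i$ is honest.
These estimates are fused in \cite{LKS} by
\begin{equation}\label{eq:obs}
\dot{\hat x}_i^l=(A\hat x_i)^l+\kappa s_i^l\,\sgn(z_i^l-\hat x_i^l)+\kappa\gamma\sum_{j\in\NN_i}(\hat x_j^l-\hat x_i^l),
\end{equation}
where $\NN_i$ is the set of neighbors of $i$ and $\kappa,\gamma>0$.
We call $\kappa$ the correction gain and $\kappa\gamma$ the coupling gain.

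The analysis in \cite{LKS} follows the blended dynamics approach \cite{LS}: strong coupling synchronizes the agents, which then hold one network-wide vote.
Synchronization is expensive.
With $\lambda_2$ the algebraic connectivity, the error bound in \cite{LKS} for a constant scalar is $2\sqrt N/(\gamma\lambda_2)$.
For an unstable plant, the coupling gain used in the proof is at least of order $N^{5/2}/\lambda_2$, which is $N^{9/2}$ on a ring.
On sparse graphs these guarantees get worse when honest agents are added.
This leads to the question of this note: {\it at a given gain, which attacks does \eqref{eq:obs} tolerate, and which agents do they harm?}

As far as we know, the question has not been posed.
The redundancy condition of \cite{Fawzi} concerns the sensors and does not involve a gain.
The estimator of \cite{CKM} recovers a constant parameter under attacks on any minority of sensors, using time-varying weights that enforce consensus.
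The saturated filter of \cite{He} admits unstable plants under a sufficient condition in which the number of consensus rounds depends on the Laplacian spectrum.
Exact medians and other order statistics of constant data can be computed with discontinuous coupling \cite{FGP,Huang}, with gains tuned to a bound on the network size.
These results rest on agreement across the whole network, and do not describe \eqref{eq:obs} when such agreement is absent.

In this note, we replace synchronization by a comparison with an obstacle problem on the graph, and obtain the following.
\begin{itemize}
\item For a scalar plant with $A\ge0$ and exact initial estimates, $\BB$ is tolerated if and only if it wins none of a family of weighted votes. We also find the worst-case error of each agent (Theorem~\ref{thm:exact}).
\item For any $A$, on a large network with bounded sensor coverage constant and with $\kappa$ dominating the initial error, a coupling gain $O(q^2)$ suffices against $q$ attacks. A gain $O(\ln^2N)$ suffices with high probability against a fixed random fraction below one half (Theorem~\ref{thm:gain}).
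\item On tori with full state measurement and invertible local gains, lower bounds hold for every exponentially unstable plant, and they match in dimensions up to three (Theorem~\ref{thm:order}). For scalar plants the threshold is sharp (Theorem~\ref{thm:sharp}). For example, on a ring with $N\gg q\gg1$, the plant $\dot x=\alpha x$ needs $\kappa\gamma\sim9\alpha q^2/\pi^2$.
\end{itemize}

The obstacle problem for $A=0$ is the divisible sandpile of Levine and Peres \cite{LP}, studied with random masses in \cite{LMPU}.
We borrow from \cite{BPS} its optimal stopping representation and the use of dyadic time scales.
That paper proves moment bounds on graphs of bounded degree, and \cite{BP} finds the critical growth rates on $\Z^d$.
The tail bound that we need (Lemma~\ref{lem:size}) is for bounded masses, but it is explicit in the distance to criticality and requires no degree bound.
The sharp constants come from the symmetrization method of Talenti \cite{Talenti} and Chiti \cite{Chiti}.

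{\em Notation:}
The graph Laplacian is $\LL$, $P_t:=e^{-t\LL}$, and $1_N$ is the vector of ones.
Vector inequalities and the positive part $v^+$ are entrywise.
Solutions of \eqref{eq:obs} are Filippov solutions, so $\sgn(0)$ stands for a number in $[-1,1]$.
They exist for all $t\ge0$ by linear growth.
We write $\tx_i:=\hat x_i-x$, and $\tx^l,s^l\in\R^N$ collect the $l$-th components over the agents.
The {\em vote vector} $\xi^l\in\R^N$ has entries $\xi_i^l=s_i^l$ for $i\in\BB$ and $\xi_i^l=-s_i^l$ for $i\notin\BB$.
The index $l$ is dropped when $n=1$.
Positive constants $C$ and $c$ may change from line to line.

\section{Worst-Case Error of the Median Solver}

An {\em exact start} means that all $\tx_i(0)$ and $\tz_i(0)$ vanish.
We call $\BB$ {\em tolerated} if, from an exact start, all $\tx_i$ stay bounded under every attack on $\BB$, and {\em fatal} otherwise.
For $\mu\ge0$, define the cone
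$$\KK_\mu:=\{g\in\R^N: g\ge0,\ \LL g\le\mu g\}.$$
The first lemma is an instance of the least element theory of \cite{CV}.

\begin{lem}\label{lem:lp}
Let Assumption~\ref{as:graph} hold and $f\in\R^N$. The system
\begin{equation}\label{eq:lp}
v\ge0,\qquad(\LL-\mu I)v\ge f
\end{equation}
is feasible if and only if $g^Tf\le0$ for all $g\in\KK_\mu$.
It then has a least solution $u=u_\mu[f]$, and $((\LL-\mu I)u)_i=f_i$ on the set $S:=\{i:u_i>0\}$.
For $\mu=0$, the condition is $1_N^Tf\le0$, we have $S\ne\NN$, and $\sum_{i\in S}f_i>0$ unless $S$ is empty. \QEDB
\end{lem}

\begin{IEEEproof}
The first claim is Farkas' lemma.
The off-diagonal entries of $\LL$ are nonpositive, so the entrywise minimum of two solutions is a solution.
A solution with the smallest sum is therefore least.
If its $i$-th row were slack with $u_i>0$, we could lower $u_i$.
For $\mu=0$, the cone consists of constant vectors, and $S\ne\NN$ because otherwise a constant could be subtracted from $u$.
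Finally, $\sum_{i\in S}(\LL u)_i$ is the sum of $u_i$ over the edges $(i,j)$ with $i\in S$ and $j\notin S$.
\end{IEEEproof}

We write $u[f]:=u_0[f]$, and give it infinite entries when \eqref{eq:lp} is infeasible.
By minimality, $u[\cdot]$ is monotone and subadditive.

\begin{lem}\label{lem:comp}
Let Assumption~\ref{as:graph} hold, $\alpha\ge0$, and $0\le\nu\in\R^N$.
Suppose that an absolutely continuous $v(t)\in\R^N$ satisfies, almost everywhere on an interval starting at $t_0$,
$$\dot v_i\le\alpha v_i-\kappa\gamma(\LL v)_i-\nu_i\qquad\text{whenever } v_i>0.$$
If $v(t_0)\le0$, then $v\le0$ on the interval.
If $\alpha=0$, $\nu\ne0$, and the interval is unbounded, then $v^+(t)\to0$ for any $v(t_0)$. \QEDB
\end{lem}

\begin{IEEEproof}
Since $(v^+)^T\LL v\ge(v^+)^T\LL v^+$, the function $W=\|v^+\|^2/2$ obeys
$$\dot W\le2\alpha W-\big(\kappa\gamma(v^+)^T\LL v^++\nu^Tv^+\big).$$
Gronwall's inequality gives the first claim.
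If $\nu\ne0$, the bracket is a continuous function of $v^+$ that is positive for $v^+\ne0$, which gives the second.
\end{IEEEproof}

\begin{thm}\label{thm:exact}
Let Assumptions~\ref{as:graph} and \ref{as:basis} hold with $n=1$ and $A=\alpha\ge0$, and put $\mu:=\alpha/(\kappa\gamma)$.
Then $\BB$ is tolerated if and only if
\begin{equation}\label{eq:vote}
g^T\xi\le0\qquad\text{for all } g\in\KK_\mu.
\end{equation}
More precisely, the following hold with $u:=u_\mu[\xi]$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:vote} and from an exact start, $|\tx_i(t)|\le u_i/\gamma$ for all $i$, $t$, and attacks. One attack achieves $\tx(t)\to u/\gamma$.
\item[(b)] If \eqref{eq:vote} fails, one attack drives $\tx_i(t)\to\infty$ for every $i\in\NN$ from an exact start.
\item[(c)] If $\alpha=0$, $|\BB|=q\ge1$, and $1_N^T\xi<0$, then $\limsup_{t\to\infty}|\tx_i(t)|\le u_i/\gamma$ from any initial condition. Fewer than $q$ honest agents with $s_i=1$ have $u_i>0$. \QEDB
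\end{enumerate}
\end{thm}

\begin{rem}
For $\alpha=0$, place two units of sand on each attacked sensor, one on each agent with $s_i=0$, and none on the honest sensors.
Let every node repeatedly share its excess over one unit equally among its neighbors.
Then $u_i$ is the total amount that $i$ sends to each neighbor, which is called the odometer \cite{LP,LMPU}.
Each honest sensor absorbs the effect of one attacked sensor, and this confines the attack.
For $\alpha>0$, the cone $\KK_\mu$ contains the principal Dirichlet eigenvector of any set of agents whose Dirichlet eigenvalue is at most $\mu$.
A local majority is therefore needed after all, on a scale that is set by the gain. \QEDB
\end{rem}

\begin{IEEEproof}
With $\sigma_i:=s_i\,\sgn(\tz_i-\tx_i)$, the error obeys
\begin{equation}\label{eq:err}
\dot{\tx}=-\kappa\gamma(\LL-\mu I)\tx+\kappa\sigma.
\end{equation}
If $|\tz_j|\le\eta$ for the honest sensors, then for every $i$ and either sign,
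\begin{equation}\label{eq:sign}
\pm\tx_i>\eta\quad\Longrightarrow\quad\pm\sigma_i\le\xi_i.
\end{equation}
From an exact start we may take $\eta=0$.
Lemma~\ref{lem:comp} with $v=\pm\tx-u/\gamma$ and $\nu=0$ then gives the bound in (a).

An attacked local observer satisfies $\dot{\tz}_i=(\alpha-L_iC_i)\tz_i+L_ia_i$, and its gain $L_i$ is nonzero since $\alpha\ge0$.
So the adversary can produce $\tz_i(t)=2\kappa te^{\alpha t}$.
As $P_t$ is stochastic, \eqref{eq:err} gives $\|\tx(t)\|_\infty\le\kappa te^{\alpha t}$.
Hence $\sigma_i=1$ at the attacked sensors for $t>0$, while $\sigma_i=-\sgn(\tx_i)$ at the honest ones.
Lemma~\ref{lem:comp} with $v=-\tx$ shows that $\tx\ge0$.
Each $\sigma_i$ is nonincreasing in $\tx_i$, so the same lemma with $v(t)=\tx(t)-\tx(t+h)$, $h>0$, shows that $\tx$ is nondecreasing.

If $\tx$ has a finite limit $\tx^\infty$, we average \eqref{eq:err} over time and use $\sigma\ge\xi$.
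This shows that $\gamma\tx^\infty$ solves \eqref{eq:lp} with $f=\xi$.
Thus \eqref{eq:vote} holds and $\gamma\tx^\infty\ge u$, which completes (a).
If \eqref{eq:vote} fails, some $\tx_j$ must therefore tend to infinity.
A neighbor $i$ with bounded error would have $\dot{\tx}_i\to\infty$, which is impossible.
Connectivity gives (b).

For (c), any $\eta>0$ is eventually valid in \eqref{eq:sign}.
Apply Lemma~\ref{lem:comp} with $v=\pm\tx-\eta1_N-u/\gamma$ and $\nu=\kappa(\LL u-\xi)$, whose entries have a positive sum, and let $\eta\to0$.
The count follows from $\sum_{i\in S}\xi_i>0$ in Lemma~\ref{lem:lp}.
\end{IEEEproof}

\section{Resilient State Estimation in Large Networks}

\subsection{Applicable Class of Networks}

Two local quantities take the place of $N$ and $\lambda_2$.
The first is a pair $(d,K)$, with $1\le d<4$, such that
\begin{equation}\label{eq:heat}
P_t(i,i)\le1/N+Kt^{-d/2}\qquad\text{for all } i\in\NN,\ t>0.
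\end{equation}
The same bound then holds for $P_t(i,j)$, because $P_t-1_N1_N^T/N$ is positive semidefinite.
It is standard that the $d$-dimensional torus satisfies \eqref{eq:heat} with $K$ depending only on $d$.
The following familiar estimate shows that \eqref{eq:heat} excludes no graph.

\begin{lem}\label{lem:heat}
Under Assumption~\ref{as:graph}, \eqref{eq:heat} holds with $d=1$ and $K=2$. \QEDB
\end{lem}

\begin{IEEEproof}
Let $f_j:=P_t(i,j)-1/N$.
The spectral expansion gives $f_i>0$, $\|f\|^2\le f_i$, and $f^T\LL f\le f_i/t$.
Sum the increments of $(f_j^+)^2$ along a simple path from $i$ to a node with $f_j\le0$.
The Cauchy--Schwarz inequality yields $f_i^2\le2\|f\|(f^T\LL f)^{1/2}\le2f_i/\sqrt t$.
\end{IEEEproof}

The second quantity measures how far an agent can be from a sensor.
Let $b^l\ge0$ be defined by $b_i^l=0$ where $s_i^l=1$, and $(\LL b^l)_i=1$ elsewhere.
It is the mean time for the random walk with generator $-\LL$ to reach a sensor of $x^l$.
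A {\em coverage constant} is a number $m$ such that $1+b_i^l+\sum_{j\in\NN_i}b_j^l\le m$ for all $i$ and $l$. Then
\begin{equation}\label{eq:cover}
0\le b^l\le m1_N,\qquad\LL b^l\ge1_N-ms^l.
\end{equation}
If every $(C_i,A)$ is observable, we may take $m=1$ on any graph.
If the degrees are at most $D_0$ and every agent is within $\rho$ hops of a sensor of each component, then $b_i^l\le\rho D_0^\rho$, so $m$ does not depend on $N$.
These nearby sensors may all be attacked.

\begin{lem}\label{lem:size}
Let Assumption~\ref{as:graph} and \eqref{eq:heat} hold, and let $\delta>0$ and $\zeta\in\R^N$.
\begin{enumerate}
\item[(a)] If $0\le\zeta_i\le2$, $1_N^T\zeta\le2q$, and $N\ge4q/\delta>0$, then $\|u[\zeta-\delta1_N]\|_\infty\le2(4Kq/\delta)^{2/d}$.
\item[(b)] Suppose the $\zeta_i$ are independent with mean zero, and each lies in an interval of length $2$. Then, with $C$ and $c$ depending only on $(d,K)$,
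$$\PP\big(u[\zeta-\delta1_N]_i>\delta T\big)\le C\exp\big(-c\,\delta^2\min\{T^{d/2},N\}\big)$$
for all $i\in\NN$ and $T>0$. \QEDB
\end{enumerate}
\end{lem}

\begin{IEEEproof}
For (a), let $T=(4Kq/\delta)^{2/d}$ and $v=\int_0^TP_t\zeta\,dt$.
Then $0\le v_i\le2T$, and $\LL v=\zeta-P_T\zeta\ge\zeta-\delta1_N$ by \eqref{eq:heat}.
Part (b) is proved in Appendix~\ref{app:tail}.
\end{IEEEproof}

\subsection{Sufficient Gains for General Plants}

We treat two models of the attacked set, each with a margin $\epsilon$ and an effective size $Q$.
\begin{itemize}
\item {\em Arbitrary placement:} $|\BB|\le q$ with $q\ge1$. Put $\epsilon:=1$ and $Q:=q$.
\item {\em Random placement:} each agent belongs to $\BB$ independently with probability $p<1/2$. Put $\epsilon:=1-2p$ and $Q:=\epsilon^{-2}\ln(nN)$.
\end{itemize}
In both models, the attack signals are chosen with full knowledge once $\BB$ is fixed.
Let $M_0$ bound all $|\tx_i^l(0)|$ and, for the honest sensors, all $|\tz_i^l(t)|$, $t\ge0$.

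\begin{thm}\label{thm:gain}
Let Assumptions~\ref{as:graph} and \ref{as:basis} and \eqref{eq:heat} hold, and let $m$ be a coverage constant.
There is $C^*$, depending only on $(d,K,m)$, such that if
\begin{equation}\label{eq:gains}
N\ge C^*Q,\qquad\kappa\ge C^*\|A\|_\infty M_0/\epsilon,\qquad\kappa\gamma\ge C^*\|A\|_\infty Q^{2/d},
\end{equation}
then, for all attack signals and all $i\in\NN$,
$$\sup_{t\ge0}\|\tx_i(t)\|_\infty\le M_0+\frac{C^*\epsilon Q^{2/d}}{\gamma},\qquad\limsup_{t\to\infty}\|\tx_i(t)\|_\infty\le\frac{C^*\epsilon Q^{2/d}}{\gamma}.$$
Under random placement, this holds with probability at least $1-1/N$.
Under arbitrary placement it always holds, and for each $l$ we have $\tx_i^l(t)\to0$ at all honest agents with $s_i^l=1$, with fewer than $3q$ exceptions. \QEDB
\end{thm}

\begin{IEEEproof}
Let $\delta:=\epsilon/(2m)$, $u^l:=u[\xi^l+\delta1_N]$, and $\zeta:=\xi^l+\epsilon s^l$.
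Since $\xi^l+\delta1_N=(\zeta-\delta1_N)+2\delta(1_N-ms^l)$, subadditivity and \eqref{eq:cover} give
\begin{equation}\label{eq:split}
u^l\le u[\zeta-\delta1_N]+\epsilon1_N.
\end{equation}
Under arbitrary placement, Lemma~\ref{lem:size}(a) applies to $\zeta$.
Under random placement, Lemma~\ref{lem:size}(b) applies, and we take $T^{d/2}=C_1Q\le N$ with $C_1=C_1(d,K,m)$ so large that each pair $(i,l)$ fails with probability at most $(nN)^{-2}$.
In either case, with the stated probability, $u_i^l\le U:=C\epsilon Q^{2/d}$ for all $i$ and $l$.

For large $C^*$, \eqref{eq:gains} allows us to choose $M>M_0+U/\gamma$ with $\nu_0:=\kappa\delta-\|A\|_\infty M>0$.
Put $v:=\pm\tx^l-M_01_N-u^l/\gamma$.
The implication \eqref{eq:sign} holds for each component.
So, as long as $\max_j\|\tx_j\|_\infty\le M$, the inequality $v_i>0$ implies
$$\dot v_i\le\|A\|_\infty M+\kappa\xi_i^l-\kappa(\LL u^l)_i-\kappa\gamma(\LL v)_i\le-\kappa\gamma(\LL v)_i-\nu_0.$$
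By Lemma~\ref{lem:comp}, $v\le0$ during this time, for all $l$ and both signs.
The errors therefore never reach $M$, and the first bound follows.
After a finite time we may replace $M_0$ in $v$ by any $\eta>0$.
The second part of Lemma~\ref{lem:comp} then gives
\begin{equation}\label{eq:pointwise}
\limsup_{t\to\infty}|\tx_i^l(t)|\le u_i^l/\gamma.
\end{equation}

It remains to count the exceptions when $\epsilon=1$.
Let $f:=\xi^l+s^l/2$.
Summing the second inequality of \eqref{eq:cover} gives $1_N^Ts^l\ge N/m$, so $1_N^Tf\le2q-N/(2m)\le0$.
Since $\xi^l+\delta1_N=f+\delta(1_N-ms^l)$, we have $u^l\le u[f]+\delta b^l$, and $b^l$ vanishes at the sensors of $x^l$.
The entries of $f$ are $3/2$ at attacked sensors, $-1/2$ at honest sensors, and zero elsewhere.
By Lemma~\ref{lem:lp}, the support of $u[f]$ contains fewer than $3q$ honest sensors.
\end{IEEEproof}

\begin{rem}
By Lemma~\ref{lem:heat}, on every connected graph the required coupling gain is at most a constant depending on $m$ times $\|A\|_\infty q^2$ or $\|A\|_\infty\epsilon^{-4}\ln^2(nN)$.
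Against $q$ attacks, no upper bound on $N$ is needed to choose the gains.
Under random placement, the logarithm in the error is due to the worst agent.
By \eqref{eq:split}, \eqref{eq:pointwise}, and Lemma~\ref{lem:size}(b), the limiting error in a given component at a given agent is typically $O(\epsilon^{1-4/d}/\gamma)$, whatever $N$ is. \QEDB
\end{rem}

\subsection{Special Case: Lattice Networks}

Let the graph be the torus $\T=(\Z/D\Z)^d$, where $D\ge3$, $N=D^d$, and $d$ is now any positive integer.
Suppose that $A$ has an eigenvalue with real part $\alpha>0$, and define
$$\ell:=\sqrt{\kappa\gamma/\alpha}.$$
This is the distance over which the coupling spreads an error during one time constant of the unstable mode.

\begin{thm}\label{thm:order}
In this setting, let $C_i=I$ and let the local observer gain $L_i$ be invertible for all $i$.
There is $R$, depending only on $A$ and $d$, such that every $\BB$ that contains a cube $\{i+j:\|j\|_\infty\le R\max(\ell,1)\}$ is fatal. \QEDB
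\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:order}.
\end{IEEEproof}

Thus tolerating all sets of size $q$ requires $\kappa\gamma\ge cq^{2/d}$ for large $q$.
For fixed $p>0$, a random $\BB$ contains a cube of at least $c\ln N$ nodes with probability tending to one, so $\kappa\gamma\ge c(\ln N)^{2/d}$ is required.
For $d=1,2,3$, these are the orders in Theorem~\ref{thm:gain}.

For a scalar plant we can find the constants.
Let $r_0$ be the radius of the ball in $\R^d$ whose first Dirichlet eigenvalue is one.
Let $\varphi$ be its positive, radially decreasing eigenfunction, extended by zero and normalized by $\int\varphi=1$.
Denote by $V_d$ the volume of the concentric ball that carries half of the mass of $\varphi$.
For $0<p<1/2$, define
$$\psi(s):=-\ln\big(pe^s+(1-p)e^{-s}\big),\qquad I_d(p):=\max_{\theta>0}\int_{\R^d}\psi(\theta\varphi(x))\,dx.$$
The function $\psi$ is concave, with $\psi(0)=0$, $\psi'(0)=1-2p$, $|\psi'|\le1$, and $\psi(s)\le\ln(1/p)-|s|$.
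The maximum is therefore attained and positive.

\begin{thm}\label{thm:sharp}
On $\T$, let $n=1$, $A=\alpha>0$, and $s_i=1$ for all $i$. Fix $d$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\ell$ and $D/\ell$ are large enough in terms of $(d,\eta)$, then every $\BB$ with $|\BB|\le(1-\eta)V_d\ell^d$ is tolerated, and some $\BB$ with $|\BB|\le(1+\eta)V_d\ell^d$ is fatal.
\item[(b)] Under random placement with fixed $p\in(0,1/2)$, the following holds with probability tending to one as $N\to\infty$. The set $\BB$ is tolerated for all gains with $I_d(p)\ell^d\ge(1+\eta)\ln N$, and is fatal for all gains with $I_d(p)\ell^d\le(1-\eta)\ln N$. \QEDB
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{rem}
The critical coupling gains are thus asymptotic to $\alpha(q/V_d)^{2/d}$ and $\alpha(\ln N/I_d(p))^{2/d}$.
Below them, a single cluster on the scale $\ell$ suffices to make {\em every} estimate diverge, by Theorem~\ref{thm:exact}(b), however large the honest majority is.
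As $\epsilon=1-2p\to0$, expanding $\psi$ gives $I_d(p)\sim\epsilon^2/(2\int\varphi^2)$.
Hence the power of $\epsilon$ in the coupling gain of Theorem~\ref{thm:gain} is also optimal. \QEDB
\end{rem}

\section{Examples}

Take a ring of $N=1000$ agents that all measure a constant scalar, and attack ten consecutive sensors.
Reading outward from the middle of the block on either side,
$$u=(25,24,22,19,15\mid10,6,3,1,0,0,\dots),$$
where the bar ends the attacked block.
Indeed, this vector solves \eqref{eq:lp} with equality on its support, so it is least by the maximum principle.
The worst limiting error is exactly $25/\gamma$, and $982$ agents converge to the true value for every $\gamma>0$.
The bound of \cite[Theorem~1]{LKS} is about $1.6\times10^6/\gamma$ for every agent.

For an unstable scalar plant on a ring, $\varphi(x)=\frac12\cos x$ on $[-\pi/2,\pi/2]$.
Hence $V_1=\pi/3$, and the critical gain is asymptotic to $9\alpha q^2/\pi^2$.
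In the plane, $\varphi$ is a multiple of the Bessel function $J_0(|x|)$ and $\int\varphi^2=1/(4\pi)$.
For random attacks on a square lattice, letting $N\to\infty$ and then $p\to1/2$, the critical gain is therefore asymptotic to
$$\frac{\alpha\ln N}{2\pi(1-2p)^2}.$$

\section{Conclusion}

With bounded sensor coverage, the observer \eqref{eq:obs} is resilient on large networks at gains far below those used to synchronize it.
For a scalar plant, resilience is decided by the weighted votes \eqref{eq:vote}.
On a lattice, the vote that is asymptotically easiest to corrupt is weighted by the first eigenfunction of a ball.
The lower bounds concern \eqref{eq:obs} and do not apply to all distributed observers.
The sharp constant for plants with oscillatory unstable modes remains open.

\appendices

\section{Proof of Lemma~\ref{lem:size}(b)}\label{app:tail}

Let $\bar\zeta:=1_N^T\zeta/N$ and $f:=\zeta-\bar\zeta1_N$.
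By Hoeffding's inequality, $\bar\zeta\le\delta/2$ except with probability $e^{-\delta^2N/8}$.
On that event $u[\zeta-\delta1_N]\le u:=u[f-\delta1_N/2]$, and the latter is always finite.
Let $X_t$ be the walk with generator $-\LL$, and let $E_i$ average over the walk started at $i$, with $\zeta$ fixed. Define
$$w_T(i):=\sup_{\tau\le T}E_i\int_0^\tau f(X_t)\,dt\ \ge0,$$
where the stopping time $\tau$ may depend on $\zeta$.

\smallskip
{\em Claim:} $\PP(w_T(i)>s)\le C\exp(-cs^2T^{d/2-2})$ for all $s,T>0$.

{\em Proof of Claim:}
For $j\ge0$, put $\beta_j:=2^j/T$, $R_j:=(\beta_jI+\LL)^{-1}$, and $\chi_j:=R_jf$.
Let $\pi$ be the probability measure given by the $i$-th row of $\beta_0R_0=\beta_0\int_0^\infty e^{-\beta_0t}P_t\,dt$.
For $\tau\le T$, Dynkin's formula reads
$$E_i\int_0^\tau f(X_t)\,dt=\chi_0(i)-E_i\chi_0(X_\tau)+\beta_0E_i\int_0^\tau\chi_0(X_t)\,dt,$$
and the last term is at most $e\,\pi(|\chi_0|)$.
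The resolvent identity gives $\chi_0=\sum_{j\ge0}\beta_jR_j\chi_{j+1}$.
By the strong Markov property, $E_i\chi_0(X_\tau)=\sum_j\pi_j(\chi_{j+1})$ with the probability measures
$$\pi_j(y):=E_i\int_\tau^\infty\beta_je^{-\beta_j(t-\tau)}1_{\{X_t=y\}}\,dt\le e\,2^j\pi(y).$$
The inequality holds because $e^{-\beta_j(t-\tau)}\le e\cdot e^{-\beta_0t}$ for $t\ge\tau$.
Jensen's inequality now gives, for $k\ge1$, a bound free of $\tau$:
\begin{equation}\label{eq:multi}
w_T(i)\le|\chi_0(i)|+e\sum_{j\ge0}2^{j/k}\,\pi(|\chi_j|^k)^{1/k}.
\end{equation}
Each $\chi_j(y)$ is a linear form in $\zeta$.
By \eqref{eq:heat} and $d<4$, the squares of its coefficients sum to
$$\int_0^\infty te^{-\beta_jt}\big(P_t(y,y)-1/N\big)\,dt\le C\beta_j^{d/2-2}.$$
Hoeffding's inequality bounds its $L^k(\PP)$ norm by $C\sqrt k\,(2^{-j}T)^{1-d/4}$.
For $k\ge8/(4-d)$, Minkowski's inequality in \eqref{eq:multi} then bounds the $L^k(\PP)$ norm of $w_T(i)$ by $C\sqrt k\,T^{1-d/4}$.
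These moment bounds imply the Claim.

\smallskip
Now let $\tau$ be the hitting time of the zero set of $u$.
By Lemma~\ref{lem:lp} and Dynkin's formula, $u_i=E_i\int_0^\tau(f(X_t)-\delta/2)\,dt$.
With $T_j:=2^jT$, we have $\tau\ge\frac12\sum_{j\ge0}T_j1_{\{\tau>T_j\}}$.
Splitting the integral at the times $T_j$ and using the Markov property,
\begin{equation}\label{eq:dyadic}
u_i\le w_T(i)+\sum_{j\ge0}\sum_yP_{T_j}(i,y)\big(w_{T_j}(y)-\delta T_j/4\big)^+.
\end{equation}
We may assume $Z:=\delta^2T^{d/2}\ge1$, since otherwise the assertion is trivial.
By integrating the Claim, the mean of the $j$-th term is at most $C\delta T_j\exp(-c2^{jd/2}Z)$.
The series therefore has mean at most $C\delta Te^{-cZ}$.
By the Claim and Markov's inequality, each of the two parts of \eqref{eq:dyadic} exceeds $\delta T/2$ with probability at most $Ce^{-cZ}$.

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

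Center the cube at the origin and put $\bar\ell:=\max(\ell,1)$.
Let $\Lambda(\omega):=\sum_{k=1}^d(2-2\cos\omega_k)\le|\omega|^2$ be the symbol of the lattice Laplacian.
Fix a smooth even function $\phi$, supported in $|\omega|\le1/2$, with $\phi(0)=1$. For $j\in\Z^d$, define
$$g_t(j):=(2\pi\bar\ell)^{-d}\int\phi(\omega)\exp\!\big(-\alpha t+\alpha t\ell^2\Lambda(\omega/\bar\ell)\big)\cos(j^T\omega/\bar\ell)\,d\omega.$$
On the support of $\phi$, the function $\ell^2\Lambda(\omega/\bar\ell)$ is at most $1/4$, and its derivatives are bounded uniformly in $\ell$.
Integration by parts gives
$$|g_t(j)|\le Ce^{-\alpha t/2}\,\bar\ell^{-d}(1+|j|/\bar\ell)^{-d-1}.$$
After periodization, $g_t$ is a vector on $\T$ with $\dot g_t=(\kappa\gamma\LL-\alpha I)g_t$, $1_N^Tg_t=e^{-\alpha t}$, and $\|g_t\|_1\le Ce^{-\alpha t/2}$.
For $R\ge1$, its $1$-norm outside the cube is at most $Ce^{-\alpha t/2}/R$.

The matrix $\alpha I-A^T$ has an eigenvalue on the imaginary axis, so $\dot r=(\alpha I-A^T)r$ has a nonzero bounded real solution.
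Since $L_i$ is invertible, the adversary can set $\tz_i(t)=R\kappa te^{\|A\|_\infty t}r(t)$ on the cube.
From an exact start, $\|\tx_i(t)\|_\infty\le\kappa te^{\|A\|_\infty t}$.
Let $\sigma_i\in[-1,1]^n$ collect the signum terms of agent $i$.
On the cube, $\sigma_i^l=\sgn(r^l)$ whenever $t>0$ and $|r^l|>1/R$, so $r^T\sigma_i$ differs from $\|r\|_1$ by at most $2n/R$.
Elsewhere it differs by at most $2\|r\|_1$. Hence
$$\frac{d}{dt}\sum_ig_t(i)\,r^T\tx_i=\kappa\sum_ig_t(i)\,r^T\sigma_i\ge\kappa\Big(e^{-\alpha t}\|r(t)\|_1-\frac{C}{R}e^{-\alpha t/2}\Big),$$
with $C$ depending only on $A$ and $d$.
For large $R$, the right side has a positive integral over $[0,\infty)$.
If the errors were bounded, the left side would integrate to zero.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We decide \eqref{eq:vote} with $\mu=\ell^{-2}$, and write $I:=I_d(p)$.
The cone shrinks as $\ell$ grows, so in (b) it is enough to treat $I\ell^d=(1\pm\eta)\ln N$.
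In both parts, then, $\ell\to\infty$ and $D/\ell\to\infty$, and $o(1)$ refers to this limit.

\subsection{Fatal Sets}

Let $\tilde\varphi$ be the radial solution of $-\Delta\tilde\varphi=\tilde\varphi$ on $\R^d$ that equals $\varphi$ for $|x|\le r_0$.
Its radial derivative is negative at $r_0$.
For small $\beta>0$, let $f$ equal $\tilde\varphi+\beta$ up to the first zero of this function, and zero beyond it.
Put $g_j:=f(j/\ell)$, regarded as a vector on $\T$.
Where $g_j=0$, we have $(\LL g)_j\le0$.
Where $g_j>0$, we use that $\tilde\varphi+\beta<0$ just outside the support of $f$, and Taylor's formula gives
$$(\LL g)_j\le\ell^{-2}\big(\tilde\varphi(j/\ell)+O(\ell^{-2})\big)\le\ell^{-2}g_j$$
for large $\ell$. So $g$ and its translates belong to $\KK_\mu$.
As $\beta\to0$, $f\to\varphi$ uniformly, with uniformly bounded support.

For (a), let $B$ be the centered ball of volume $(1+\eta/2)V_d$, and attack the nodes $j$ with $j/\ell\in B$.
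Then $\ell^{-d}g^T\xi\to2\int_Bf-\int f$, which is positive for small $\beta$.

For (b), we have $\ell^{-d}\ln\mathbb E\,e^{\theta g^T\xi}\to-\int\psi(\theta f)$, which is finite and differentiable for all real $\theta$.
By the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}, $\ell^{-d}g^T\xi$ satisfies a large deviation principle at speed $\ell^d$, whose rate is the Legendre transform of this limit.
The rate is finite on $[-\int f,\int f]$, hence continuous at zero.
Its value there is $\max_\theta\int\psi(\theta f)$, which tends to $I$ as $\beta\to0$.
For small $\beta$ and $I\ell^d=(1-\eta)\ln N$, it follows that $\PP(g^T\xi>0)\ge N^{-1+\eta/2}$ for large $N$.
There are at least $cN/\ln N$ translates of $g$ with disjoint supports.
By independence, one of them violates \eqref{eq:vote} with probability tending to one.

\subsection{A Comparison Lemma}

For the converse we must control all of $\KK_\mu$.
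The next lemma is Chiti's comparison \cite{Chiti}, adapted to subsolutions on $\R^d$ with a small drift.
Call $h:\R^d\to(0,\infty)$ {\em $\beta$-admissible} if it is smooth and Lipschitz, vanishes at infinity, has $\int h=1$, and satisfies
\begin{equation}\label{eq:adm}
-\Delta h\le(1+\beta)h+\nabla\cdot(hF)
\end{equation}
for a smooth vector field $F$ with $|F|\le\beta$.

\begin{lem}\label{lem:chiti}
Let $\Psi$ be concave and Lipschitz with $\Psi(0)=0$, and let $\delta>0$.
If $\beta$ is small enough, then $\int\Psi(h)\ge\int\Psi(\varphi)-\delta$ for every $\beta$-admissible $h$. \QEDB
\end{lem}

\begin{IEEEproof}
We write radial functions as functions of $r=|x|$, and put $(\mathcal Jv)(r):=r^{1-d}\int_0^rs^{d-1}v(s)\,ds$.
Let $f$ be the symmetric decreasing rearrangement of $h$, which is Lipschitz.
Suppose that $t=f(r)$ is a regular value of $h$.
The area $a$ of $\{h=t\}$ is at least the area $a_0$ of the sphere of radius $r$, by the isoperimetric inequality.
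Integrating \eqref{eq:adm} over $\{h>t\}$, and using the coarea formula, we get
$$\int_{h=t}|\nabla h|\le(1+\beta)a_0\,\mathcal Jf(r)+\beta ta,\qquad\int_{h=t}|\nabla h|^{-1}=\frac{a_0}{|f'(r)|}.$$
The product of the left sides is at least $a^2$. Dividing by $a^2$ and using $a\ge a_0$ yields
$$-f'\le(1+\beta)\mathcal Jf+\beta f.$$
This holds almost everywhere, because by Sard's theorem $f'=0$ at almost every $r$ for which $f(r)$ is a critical value.

Put $k^2:=(1+\beta)e^{\beta r_0}$, $\bar f:=e^{\beta r}f$, and $\Phi(r):=\varphi(kr)$.
On $[0,r_0/k)$ we have $-\bar f'\le k^2\mathcal J\bar f$ and $-\Phi'=k^2\mathcal J\Phi$.
The ratio $\varrho:=\bar f/\Phi$ therefore satisfies
$$\Phi(r)\varrho'(r)\ge k^2r^{1-d}\int_0^rs^{d-1}\Phi(s)\big(\varrho(r)-\varrho(s)\big)\,ds.$$
On compact subintervals of $[0,r_0/k)$, this gives $(-\varrho')^+(r)\le C\int_0^r(-\varrho')^+$.
By Gronwall's inequality, $\varrho$ is nondecreasing.

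Let $\varphi_\beta$ be the multiple of $e^{-\beta r}\Phi$ with unit integral over $\R^d$.
The ratio $f/\varphi_\beta$ is nondecreasing, and $f$ also has unit integral.
So there is $r_1$ with $f\le\varphi_\beta$ for $r<r_1$ and $f\ge\varphi_\beta$ for $r>r_1$.
With $\Psi'$ the right derivative, concavity and the monotonicity of $f$ give
$$\Psi(\varphi_\beta)-\Psi(f)\le\Psi'(f)(\varphi_\beta-f)\le\Psi'(f(r_1))(\varphi_\beta-f).$$
Integrating, $\int\Psi(h)=\int\Psi(f)\ge\int\Psi(\varphi_\beta)$.
Finally, $\varphi_\beta\to\varphi$ in $L^1$ as $\beta\to0$.
\end{IEEEproof}

\subsection{Localization}

Let $\rho_s(x)$ be the probability density proportional to $\exp(-\sqrt{1+|x/s|^2})$.
Its derivatives of order $k$ are bounded by $C_ks^{-k}\rho_s$, and $|\nabla\rho_s|\le\rho_s/s$.
Fix a small $\beta>0$, put $\varpi:=\rho_{1/\beta}$, and choose a centered cube $\Omega$ with $\int_{\Omega^c}\varpi\le\beta^2$.
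In this subsection $C$ and the constants in $O(\beta)$ depend only on $d$, while $o(1)$ may depend on $\beta$.

Let $\HH$ be the class of $C\beta$-admissible functions $h$ with $|\nabla h|\le2h/\beta$ and $\int_{\Omega^c}h\le\beta$.
The gradient bound and $\int h=1$ make these functions uniformly bounded and uniformly Lipschitz.
So $\HH$ is totally bounded in $C(\Omega)$, and Riemann sums on $\Omega$ converge uniformly over $\HH$. Define
$$S_i(h):=\ell^{-d}\sum_{j\in\Z^d:\,j/\ell\in\Omega}h(j/\ell)\,\xi_{i+j},\qquad S^*:=\sup_{i\in\T,\,h\in\HH}S_i(h).$$
For large $D/\ell$, the nodes $i+j$ in this sum are distinct.

\smallskip
{\em Claim:} For large $\ell$, every $g\in\KK_\mu$ with $1_N^Tg=1$ satisfies $g^T\xi\le S^*+O(\beta)$.

{\em Proof of Claim:}
The entries of $\LL g$ sum to zero and $\LL g\le\ell^{-2}g$, so $\|\LL g\|_1\le2\ell^{-2}$.
The kernel of $P_t$ is a periodized product of unimodal kernels on $\Z$ of height at most $Ct^{-1/2}$.
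It thus differs from its unit shift by at most $Ct^{-1/2}$ in the $1$-norm.
From $g=P_{\ell^2}g+\int_0^{\ell^2}P_t\LL g\,dt$ we obtain
\begin{equation}\label{eq:shift}
\|g_{\cdot+j}-g\|_1\le C|j|/\ell.
\end{equation}

Extend $g$ periodically and put $G(x):=\ell^{-d}\sum_{j\in\Z^d}g_j\rho_\beta(x-j/\ell)$.
Uniformly in $x$ and $g$,
\begin{equation}\label{eq:G}
\sum_{i\in\T}G(x+i/\ell)=1+o(1),\qquad\sum_{i\in\T}|G(i/\ell)-g_i|\le C\beta+o(1).
\end{equation}
The first sum is a Riemann sum of $\rho_\beta$, and the second bound follows from \eqref{eq:shift}.
The inequality $\LL g\le\ell^{-2}g$ passes to $G$, with differences of step $1/\ell$.
The fourth derivatives of $G$ are bounded by $C\beta^{-4}G$, and $|\nabla G|\le G/\beta$, so Taylor's formula gives $-\Delta G\le(1+o(1))G$.

For $i\in\T$, write $\varpi(x)G(x+i/\ell)=\omega_ih_i(x)$ with $\int h_i=1$. The identity
$$-\Delta(\varpi G)=-\varpi\Delta G+G\Delta\varpi-2\nabla\cdot(G\nabla\varpi)$$
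shows that $h_i$ is $C\beta$-admissible, with $F=-2\nabla\varpi/\varpi$. Also $|\nabla h_i|\le2h_i/\beta$.
By \eqref{eq:G}, $\sum_i\omega_i=1+o(1)$ and $\sum_i\omega_i\int_{\Omega^c}h_i\le2\beta^2$.
Hence the indices with $h_i\notin\HH$ have total weight at most $2\beta$.
All $|S_i(h_i)|$ and $|S^*|$ are at most $1+o(1)$, so $\sum_i\omega_iS_i(h_i)\le S^*+O(\beta)$.
On the other hand, exchanging the sums and using \eqref{eq:G},
$$\sum_i\omega_iS_i(h_i)=\Big(\ell^{-d}\sum_{j/\ell\in\Omega}\varpi(j/\ell)\Big)\sum_{i\in\T}G(i/\ell)\xi_i=g^T\xi+O(\beta).$$
This proves the Claim.

\subsection{Tolerated Sets}

By the Claim, it suffices to find $\delta>0$, independent of $\beta$, such that $S^*\le-\delta$ for each small $\beta$ once $\ell$ and $D/\ell$ are large.

For (a), let $t_0>0$ be the value of $\varphi$ on the boundary of the ball of volume $V_d$.
Then $\int(\varphi-t_0)^+=1/2-t_0V_d$. Put $\delta:=\eta t_0V_d/2$.
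Lemma~\ref{lem:chiti} with $\Psi(s)=-(s-t_0)^+$ gives $\int(h-t_0)^+\le1/2-t_0V_d+\delta$ on $\HH$.
We write $\xi_j=2\cdot1_{\{j\in\BB\}}-1$ and use $h\le t_0+(h-t_0)^+$ at the attacked nodes.
If $|\BB|\le(1-\eta)V_d\ell^d$, then
$$S_i(h)\le2t_0(1-\eta)V_d+2\int(h-t_0)^+-(1-\beta)+o(1)\le-2\delta+\beta+o(1),$$
which is at most $-\delta$, as required.

For (b), let $I\ell^d=(1+\eta)\ln N$ and let $\theta$ attain the maximum in $I$.
Choose $\delta>0$ with $(1+\eta)(I-3\theta\delta)>I$.
By Lemma~\ref{lem:chiti} with $\Psi(s)=\psi(\theta s)$, and since $|\psi(s)|\le|s|$, we have $\int_\Omega\psi(\theta h)\ge I-\theta\delta/2$ on $\HH$ for small $\beta$.
For fixed $h\in\HH$ and large $N$, Chernoff's bound gives
$$\PP\big(S_i(h)>-2\delta\big)\le\exp\Big(2\theta\delta\ell^d-\sum_{j/\ell\in\Omega}\psi\big(\theta h(j/\ell)\big)\Big)\le e^{-(I-3\theta\delta)\ell^d}=o(1/N).$$
Take a finite net in $\HH$ of mesh $\delta/(2\,\mathrm{vol}\,\Omega)$ for the norm of $C(\Omega)$. It does not depend on $N$.
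A union bound over this net and over $i\in\T$ shows that $S^*\le-\delta$ with probability tending to one.
This finishes the proof of Theorem~\ref{thm:sharp}.

\end{document}
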